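\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\operatorname{dom}}
\counterwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for the Doubly Stochastic\\ Primal--Dual Hybrid Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly stochastic primal--dual hybrid gradient method (DSPDHG) of Xiao and Liu updates
random primal blocks and random dual blocks of a convex--concave saddle-point problem. Its
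authors proved an $\mathcal O(1/K)$ rate for the expected restricted gap of the averaged
iterates, and a linear rate for a restarted scheme under smoothed quadratic growth. We give
a short, self-contained proof of both theorems. Summing the proximal optimality conditions
bounds the gap kernel, along every sample path, by an affine function of the test point. One
energy estimate at a saddle point controls both coefficients of this function. The ergodic
rate then follows from the Cauchy--Schwarz inequality, and the linear rate from completing a
square. The proof uses only one of the two original step-size conditions, and it improves the
contraction factor from $1/5$ to $1/20$ at the same epoch length.
\end{abstract}

\section{Introduction}

The primal--dual hybrid gradient method (PDHG) \cite{CP} solves saddle-point problems with
bilinear coupling by alternating two proximal steps. Its stochastic version SPDHG
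\cite{CERS,AFC} performs the dual step on a random set of blocks. Xiao and Liu \cite{XL}
sample the primal blocks as well. Their method, DSPDHG, addresses the convex problem
\begin{equation}\label{eq:primal}
\min_{x=(x_1,\dots,x_m)}\ \sum_{i=1}^n f_i\Bigl(\sum_{j=1}^m A_{ij}x_j\Bigr)+\sum_{j=1}^m g_j(x_j).
\end{equation}
They show that the average $Z^K$ of the first $K$ iterates has expected restricted gap
$\mathcal O(1/K)$ \cite[Theorem~4.6]{XL}, and that restarting from this average gives a linear
rate when the smoothed gap grows quadratically \cite[Theorem~5.5]{XL}.

In both theorems the obstacle is a supremum over test points inside the expectation. The proof
in \cite{XL} carries an arbitrary test point through a pathwise Lyapunov recursion. This
produces correction terms, which need their own estimates, and noise terms, which are absorbed
by two auxiliary sequences. The first theorem takes seven lemmas, and the second takes two more.

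We avoid this by summing over the iterations before estimating anything. With $H$ the gap
kernel and $z^\star$ a saddle point, the subgradient inequality gives directly
\begin{equation}\label{eq:intro}
K\,H(Z^K,z)\le \varepsilon+\langle R,z-z^\star\rangle_V\qquad\text{for all }z,
\end{equation}
where the random scalar $\varepsilon$ and the random vector $R$ do not depend on $z$. The
supremum is now harmless, and it remains to bound $\E\varepsilon$ and $\E\|R\|_V^2$ uniformly
in $K$. The first quantity telescopes. The vector $R$ is a sum of boundary terms and a
martingale whose variance is at most the expected sum of the squared steps. The usual energy
estimate at $z^\star$ therefore controls both.

This gives the following results.

\paragraph{General convex problems}
Theorem~\ref{thm:ergodic} is the $\mathcal O(1/K)$ theorem of \cite{XL}, for the same
iterates, averages and gap. Its proof consists of a change of variables and three short lemmas.
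Our constant grows linearly in the radius of the test set, whereas that of \cite{XL} grows
quadratically. Remark~\ref{rem:constant} recovers their explicit constant too.

\paragraph{Linear convergence under regularity}
Theorem~\ref{thm:linear} is the restart theorem of \cite{XL}, with $20^{-t}$ in place of
$5^{-t}$. It needs no further lemma. Since \eqref{eq:intro} holds pathwise, we may center the
smoothed gap at the solution nearest to the \emph{output} of an epoch. A single quantity then
contracts in every epoch, which removes the second-order recursion of \cite{XL}.

\smallskip
\textbf{Related work.}
Virtual full updates and the energy estimate come from the analysis of SPDHG \cite{CERS,AFC}.
Their two-sided form is due to Xiao and Liu: our Lemmas~\ref{lem:step} and~\ref{lem:energy}
reprove the part of \cite[Lemmas~3.2, 4.1 and~4.2]{XL} in which the test point is a saddle
point. The telescoping of function values in \eqref{eq:values} is standard for coordinate
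methods and also appears in \cite{XL}. Alacaoglu, Fercoq and Cevher \cite{AFC} bounded the
expected supremum for SPDHG by adapting the auxiliary sequence of Nemirovski et al.\
\cite{NJLS}, and \cite{XL} follows that route. Certifying an ergodic average by a residual
vector and a scalar tolerance, as in \eqref{eq:intro}, is an idea of Monteiro and Svaiter
\cite{MS}. Dang and Lan \cite{DL} applied it to a randomized primal--dual method, but to a gap
modified by a zero-mean term that depends on the test point. Pham and Tran \cite{PT} also
separate the sampling noise from the test point in an ergodic bound; they treat a different
iteration for linear programs and average its full proximal points. The smoothed gap is from
\cite{TFC}, and its use for restarts under quadratic growth is due to Fercoq \cite{F}. What we
add is the direct derivation of \eqref{eq:intro} for DSPDHG and the deduction of both theorems
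from it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:algorithm} recalls the method and
puts it in a normal form. Sections~\ref{sec:convex} and~\ref{sec:linear} prove the two rates.
No result of the papers above is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

Let $\mathcal X=\prod_{j=1}^m\mathcal X_j$ and $\mathcal Y=\prod_{i=1}^n\mathcal Y_i$ be
products of Euclidean spaces, and let $A=(A_{ij}):\mathcal X\to\mathcal Y$ be linear. For
$z=(x,y)\in\mathcal Z:=\mathcal X\times\mathcal Y$, set
\[
g(x):=\sum_{j=1}^m g_j(x_j),\qquad f^*(y):=\sum_{i=1}^n f_i^*(y_i),\qquad F(z):=g(x)+f^*(y),
\]
where $f_i^*$ is the conjugate of $f_i$. The saddle-point form of \eqref{eq:primal} is
\[
\min_{x}\max_{y}\ \Phi(x,y):=g(x)+\langle Ax,y\rangle-f^*(y).
\]

\begin{assumption}\label{ass:basic}
Each $f_i$ and $g_j$ is a proper closed convex function, the set $\mathcal Z^\star$ of saddle
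points of $\Phi$ is nonempty, and the initial point lies in $\dom F$.
\end{assumption}

The last requirement is implicit in \cite{XL}, whose constants contain the initial gap.
Remark~\ref{rem:domain} shows that nothing is lost by imposing it.

\subsection{Proximal mappings and samplings}

We write $\prox_{\tau h}(u):=\arg\min_v\{h(v)+\|v-u\|^2/(2\tau)\}$. Iteration $k\ge1$ draws a
set $S^k$ of $s$ primal blocks and then a set $T^k$ of $r$ dual blocks. All these sets are
independent, and
\[
\mathbb P(j\in S^k)=p:=s/m>0,\qquad \mathbb P(i\in T^k)=q:=r/n>0\qquad\text{for all }i,j.
\]
Let $\mathcal F_{k-1}$ be generated by the draws before $S^k$, and $\mathcal F_{k-1/2}$ by the
draws before $T^k$. We take the initial point to be deterministic; an independent random
initial point is handled by conditioning. Every random variable below then takes finitely many
values, so no question of integrability arises.

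\subsection{Weighted metric and gap functionals}

For step sizes $\tau,\sigma>0$, let $\langle\cdot,\cdot\rangle_V$ be the inner product with
\[
\|z\|_V^2:=\frac{\|x\|^2}{\tau p}+\frac{\|y\|^2}{\sigma q}.
\]
For $\bar z\in\dom F$ and $z\in\mathcal Z$, the gap kernel is
\begin{equation}\label{eq:H}
H(\bar z,z):=\Phi(\bar x,y)-\Phi(x,\bar y)
=F(\bar z)-F(z)+\bigl\langle(-A^\top\bar y,\,A\bar x),\,z\bigr\rangle .
\end{equation}
The gap restricted to $B\subseteq\mathcal Z$, and the smoothed gap with center $\dot z$ and
parameter $\mu>0$, are
\[
G_B(\bar z):=\sup_{z\in B}H(\bar z,z),\qquad
G_\mu(\bar z,\dot z):=\sup_{z\in\mathcal Z}\Bigl\{H(\bar z,z)-\frac\mu2\|z-\dot z\|_V^2\Bigr\}.
\]

\section{The DSPDHG Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} is the method of \cite{XL}. We write it in terms of the virtual full
updates $\hat z^k=(\hat x^k,\hat y^k)$, of which only the sampled blocks are computed. By
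separability, all $\hat z^k$ and $z^k=(x^k,y^k)$ lie in $\dom F$.

\begin{algorithm}[h]
\caption{DSPDHG \cite{XL}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tau,\sigma>0$ and $z^0=(x^0,y^0)$; put $\bar y^0=y^0$
\FOR{$k=1,2,\dots$}
\STATE $\hat x^k=\prox_{\tau g}(x^{k-1}-\tau A^\top\bar y^{k-1})$
\STATE $x_j^k=\hat x_j^k$ for $j\in S^k$, and $x_j^k=x_j^{k-1}$ otherwise
\STATE $\bar x^k=x^{k-1}+(x^k-x^{k-1})/p$
\STATE $\hat y^k=\prox_{\sigma f^*}(y^{k-1}+\sigma A\bar x^k)$
\STATE $y_i^k=\hat y_i^k$ for $i\in T^k$, and $y_i^k=y_i^{k-1}$ otherwise
\STATE $\bar y^k=y^k+(y^k-y^{k-1})/q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Step-size condition}

Let $\Lambda_{r,s}$ be the largest operator norm of a submatrix of $A$ with $r$ block rows and
$s$ block columns.

\begin{assumption}\label{ass:step}
The step sizes satisfy $\gamma:=\Lambda_{r,s}\sqrt{\tau\sigma/(pq)}<1/2$.
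\end{assumption}

This is the first of the two inequalities in \cite[Assumption~3.3]{XL}, where $\gamma$ is
called $\gamma_1^2$. We do not assume the second. Our bounds involve the constants
\[
\alpha:=\frac1{\min\{p,q\}}-1,\qquad
\beta:=\alpha\sqrt{\tau\sigma pq}\,\|A\|,\qquad
\kappa:=\frac1{1-2\gamma},\qquad
L:=3(1+\beta)+2\sqrt\kappa ,
\]
of which $\alpha$ and $\beta$ are the same as in \cite{XL}.

\subsection{A normal form}

Given any $z^\star\in\mathcal Z^\star$, we may assume that
\begin{equation}\label{eq:normal}
z^\star=0,\qquad g\ge g(0)=0,\qquad f^*\ge f^*(0)=0,\qquad \tau=1/p,\qquad\sigma=1/q .
\end{equation}
To see this, substitute $x=x^\star+\sqrt{\tau p}\,x'$ and $y=y^\star+\sqrt{\sigma q}\,y'$ in the
identity
\[
\Phi(x,y)-\Phi(z^\star)
=\bigl[\Phi(x,y^\star)-\Phi(z^\star)\bigr]
+\langle A(x-x^\star),y-y^\star\rangle
-\bigl[\Phi(z^\star)-\Phi(x^\star,y)\bigr].
\]
Take the two brackets as the new $g$ and $f^*$, and $\sqrt{\tau\sigma pq}\,A$ as the new $A$.
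The brackets are closed, convex and separable, and they are nonnegative because $z^\star$ is a
saddle point. Up to additive constants, the objectives minimized in lines 3 and 6 become those
of the new problem with step sizes $1/p$ and $1/q$. The other lines commute with the
substitution. The kernel $H$ and the constants $\alpha,\beta,\gamma$ are unchanged, and
$V$-distances become Euclidean distances.

In the normal form, $H(z,z^\star)=F(z)$, $\beta=\alpha\|A\|$ and $\Lambda_{r,s}=\gamma pq$. If
$a\in\mathcal X$ is supported on $s$ blocks and $b\in\mathcal Y$ on $r$ blocks, then
\begin{equation}\label{eq:coupling}
|\langle Aa,b\rangle|\le\gamma pq\,\|a\|\|b\|,\qquad
|\langle Ax,b\rangle|\le\gamma q\,\|x\|\|b\|\quad\text{for all }x\in\mathcal X .
\end{equation}
The first bound is the definition of $\Lambda_{r,s}$. It implies the second, because $px$ is the
average of the restrictions of $x$ to all sets of $s$ blocks.

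\subsection{A one-step identity}

Assume \eqref{eq:normal}. Denote the steps and the rescaled virtual steps by
\[
d^k=(a^k,b^k):=z^k-z^{k-1},\qquad
\hat d^k=(\hat a^k,\hat b^k):=\bigl(p(\hat x^k-x^{k-1}),\,q(\hat y^k-y^{k-1})\bigr),
\]
and put $b^0:=0$. For any block-separable function $\phi$ determined by $\mathcal F_{k-1}$,
line 4 gives
\begin{equation}\label{eq:sampling}
\E[\phi(x^k)\mid\mathcal F_{k-1}]=p\,\phi(\hat x^k)+(1-p)\,\phi(x^{k-1}),
\end{equation}
and the same holds for $y^k$ with $q$ and $\mathcal F_{k-1/2}$. In particular,
\begin{equation}\label{eq:means}
\E[a^k\mid\mathcal F_{k-1}]=\hat a^k,\qquad \E[b^k\mid\mathcal F_{k-1/2}]=\hat b^k .
\end{equation}
The optimality conditions of the two proximal steps say that
\begin{equation}\label{eq:w}
w^k:=(-A^\top\bar y^{k-1},\,A\bar x^k)-\hat d^k\in\partial F(\hat z^k).
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:basic} and \eqref{eq:normal}, for every $k\ge1$,
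\[
0\le\E\langle w^k,\hat z^k\rangle=\E\Gamma_k,
\qquad\text{where}\quad
\Gamma_k:=\tfrac1q\langle A\bar x^k,b^k-b^{k-1}\rangle-\langle d^k,z^k\rangle .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:w}, $\langle w^k,\hat z^k\rangle\ge F(\hat z^k)-F(0)\ge0$, and
\[
\langle w^k,\hat z^k\rangle
=\langle A\bar x^k,\hat y^k\rangle-\langle A\hat x^k,\bar y^{k-1}\rangle
-\langle\hat d^k,\hat z^k\rangle .
\]
The vector $\bar x^k$ is $\mathcal F_{k-1/2}$-measurable, and $\bar y^{k-1}=y^{k-1}+b^{k-1}/q$
is $\mathcal F_{k-1}$-measurable. By \eqref{eq:means}, the expectation is therefore unchanged if
we replace $\hat y^k$ by $y^{k-1}+b^k/q$ in the first term and $\hat x^k$ by $\bar x^k$ in the
second. Their difference becomes $\frac1q\langle A\bar x^k,b^k-b^{k-1}\rangle$. Finally,
\eqref{eq:sampling} with $\phi(x)=\langle x-x^{k-1},x\rangle$, together with its dual version,
gives $\E\langle d^k,z^k\rangle=\E\langle\hat d^k,\hat z^k\rangle$.
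\end{proof}

\section{General Convex Convergence}\label{sec:convex}

Fix $K\ge1$ and $z^\star\in\mathcal Z^\star$. All sums over $k$ run from $1$ to $K$, and
\[
Z^K=(X^K,Y^K):=\frac1K\sum_kz^k,\qquad D:=\|z^0-z^\star\|_V .
\]

\subsection{An energy estimate}

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{ass:basic} and~\ref{ass:step} and \eqref{eq:normal},
\[
\sum_k\E\Gamma_k\le\frac{D^2}2,\qquad
\E\|z^K\|^2\le2D^2,\qquad
\sum_k\E\|d^k\|^2\le\kappa D^2 .
\]
\end{lemma}

\begin{proof}
Since $\bar x^k=x^k+(1-p)a^k/p=x^{k-1}+a^k/p$, we have
\[
\langle A\bar x^k,b^k-b^{k-1}\rangle
=\langle Ax^k,b^k\rangle-\langle Ax^{k-1},b^{k-1}\rangle
+\tfrac1p\langle Aa^k,(1-p)b^k-b^{k-1}\rangle .
\]
Sum over $k$, then use $b^0=0$, \eqref{eq:coupling} and $2uv\le u^2+v^2$:
\begin{align*}
\frac2q\sum_k\langle A\bar x^k,b^k-b^{k-1}\rangle
&\le2\gamma\Bigl(\|x^K\|\|b^K\|+\sum_k\|a^k\|\|b^{k-1}\|+(1-p)\sum_k\|a^k\|\|b^k\|\Bigr)\\
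&\le\gamma\|z^K\|^2+(2-p)\gamma\sum_k\|d^k\|^2 .
\end{align*}
Subtracting $2\sum_k\langle d^k,z^k\rangle=\|z^K\|^2-\|z^0\|^2+\sum_k\|d^k\|^2$ gives
\begin{equation}\label{eq:energy}
2\sum_k\Gamma_k+(1-\gamma)\|z^K\|^2+\bigl(1-(2-p)\gamma\bigr)\sum_k\|d^k\|^2\le\|z^0\|^2 .
\end{equation}
By Lemma~\ref{lem:step} and $\gamma<1/2$, each of the three terms on the left has nonnegative
expectation. Each expectation is thus at most $D^2$.
\end{proof}

\subsection{An affine bound on the gap kernel}

\begin{lemma}\label{lem:affine}
Under Assumptions~\ref{ass:basic} and~\ref{ass:step}, there are a random scalar $\varepsilon$
and a random vector $R$ such that, on every sample path,
\begin{equation}\label{eq:affine}
K\,H(Z^K,z)\le\varepsilon+\langle R,z-z^\star\rangle_V\qquad\text{for all }z\in\mathcal Z,
\end{equation}
and
\[
\E\varepsilon\le\alpha H(z^0,z^\star)+\frac{D^2}2,\qquad \E\|R\|_V^2\le L^2D^2 .
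\]
\end{lemma}

\begin{proof}
Pass to the normal form \eqref{eq:normal} and define
\[
\varepsilon:=\sum_k\bigl[F(z^k)-F(\hat z^k)+\langle w^k,\hat z^k\rangle\bigr],\qquad
R:=K(-A^\top Y^K,\,AX^K)-\sum_kw^k .
\]
By \eqref{eq:H},
\[
K\,H(Z^K,z)=KF(Z^K)+\sum_k\bigl[\langle w^k,z\rangle-F(z)\bigr]+\langle R,z\rangle .
\]
Convexity gives $KF(Z^K)\le\sum_kF(z^k)$, and by \eqref{eq:w} the $k$th bracket is largest at
$z=\hat z^k$. This proves \eqref{eq:affine}.

To bound $\E\varepsilon$, apply \eqref{eq:sampling} with $\phi=g$ and recall that $g\ge0$:
\begin{equation}\label{eq:values}
\sum_k\E\bigl[g(x^k)-g(\hat x^k)\bigr]
=\Bigl(\frac1p-1\Bigr)\sum_k\E\bigl[g(x^{k-1})-g(x^k)\bigr]\le\alpha\,g(x^0).
\end{equation}
The same argument applies to $f^*$. Lemmas~\ref{lem:step} and~\ref{lem:energy} now give
$\E\varepsilon\le\alpha F(z^0)+D^2/2$.

To bound $R$, insert \eqref{eq:w} and sum the identities $\bar y^{k-1}-y^k=b^{k-1}/q-b^k$ and
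$\bar x^k-x^k=(1/p-1)a^k$. This yields
\begin{equation}\label{eq:R}
R=(z^K-z^0)+U-\tfrac1q(A^\top b^K,0)+N,
\end{equation}
where
\[
U:=\Bigl(\bigl(\tfrac1q-1\bigr)A^\top(y^K-y^0),\ -\bigl(\tfrac1p-1\bigr)A(x^K-x^0)\Bigr),
\qquad N:=\sum_k(\hat d^k-d^k).
\]
We have $\|U\|\le\beta\|z^K-z^0\|$, and $\frac1q\|A^\top b^K\|\le\|d^K\|$ by
\eqref{eq:coupling}. By \eqref{eq:means}, the primal and dual parts of $N$ are each a sum of
martingale differences. These are orthogonal, and a variance is at most a second moment, so
\[
\E\|N\|^2=\sum_k\E\|\hat d^k-d^k\|^2\le\sum_k\E\|d^k\|^2\le\kappa D^2 .
\]
Applying Minkowski's inequality and Lemma~\ref{lem:energy} to \eqref{eq:R}, we obtain
\[
\bigl(\E\|R\|^2\bigr)^{1/2}\le(1+\beta)(1+\sqrt2)D+2\sqrt\kappa\,D\le LD.\qedhere
\]
\end{proof}

\subsection{Ergodic \texorpdfstring{$\mathcal O(1/K)$}{O(1/K)} rate}

\begin{theorem}[{cf.\ \cite[Theorem~4.6]{XL}}]\label{thm:ergodic}
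Under Assumptions~\ref{ass:basic} and~\ref{ass:step}, for every nonempty bounded set
$B\subseteq\mathcal Z$ and every $K\ge1$,
\[
\E\bigl[G_B(Z^K)\bigr]\le\frac{C_B}K,\qquad
C_B:=\alpha H(z^0,z^\star)+\frac{D^2}2+LD\sup_{z\in B}\|z-z^\star\|_V .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:affine}, $K\,G_B(Z^K)\le\varepsilon+\|R\|_V\sup_{z\in B}\|z-z^\star\|_V$. Take
expectations and use the two bounds of Lemma~\ref{lem:affine}.
\end{proof}

The following remarks compare constants and hypotheses with those of \cite{XL}. The proofs of
the two theorems do not depend on them.

\begin{remark}\label{rem:constant}
The explicit constant of \cite[Remark~4.7]{XL} also follows. Work in the normal form. The
derivation of \eqref{eq:energy} uses only line 5 of the algorithm and the supports of the steps,
so it applies equally to the translated sequence $z^k-z$. It gives
\[
\sum_k\Gamma_k+\langle z^K-z^0,z\rangle-\tfrac1q\langle Ax,b^K\rangle\le\tfrac12\|z-z^0\|^2 .
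\]
Combining this with \eqref{eq:affine}, \eqref{eq:R} and Young's inequality yields
\[
K\,H(Z^K,z)\le\Bigl(\varepsilon-\sum_k\Gamma_k\Bigr)+\langle N,z^0\rangle+\tfrac12\|N\|^2
+\tfrac\beta2\|z^K-z^0\|^2+\tfrac\beta2\|z\|^2+\|z-z^0\|^2 .
\]
The first four terms have expectations at most $\alpha F(z^0)$, $0$, $\kappa D^2/2$ and
$3\beta D^2$. Hence one may also take
\[
C_B=\alpha H(z^0,z^\star)+\Bigl(3\beta+\frac\kappa2\Bigr)D^2
+\frac\beta2\sup_{z\in B}\|z-z^\star\|_V^2+\sup_{z\in B}\|z-z^0\|_V^2 ,
\]
which is their constant with $\kappa/2$ in place of $\kappa$.
\end{remark}

\begin{remark}\label{rem:steps}
The coefficients in \eqref{eq:energy} are positive whenever $\gamma<1/(2-p)$. The same proof
therefore gives Theorem~\ref{thm:ergodic} in this larger range, with a different $L$. For $p=1$
the range is $\gamma<1$, the usual condition for PDHG and SPDHG.
\end{remark}

\begin{remark}\label{rem:domain}
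Suppose that $g(x^0)=+\infty$. If $p<1$, then with probability $(1-p)^K$ a given infeasible block
is never updated. The expected gap is then infinite for every $B$ meeting $\dom F$, as is the
expected smoothed gap, so no rate can hold. If $p=1$, then $x^k=\hat x^k$ and the left side of
\eqref{eq:values} vanishes. In that case Theorem~\ref{thm:ergodic} holds with the primal part of
$H(z^0,z^\star)$ deleted, and Theorem~\ref{thm:linear} below holds with another finite $M$, by
starting its induction at $t=1$. The same applies to $f^*(y^0)$ and $q$.
\end{remark}

\section{Linear Convergence under Smoothed Quadratic Growth}\label{sec:linear}

\subsection{Growth condition and restarted scheme}

\begin{definition}[\cite{F,XL}]
The smoothed gap $G_\mu$ has quadratic growth with parameter $\zeta>0$ on a set
$\mathcal R\subseteq\mathcal Z$ if
\begin{equation}\label{eq:growth}
\zeta\,\dist_V(\bar z,\mathcal Z^\star)^2\le G_\mu(\bar z,z^\star)
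\qquad\text{for all }\bar z\in\mathcal R\cap\dom F\text{ and }z^\star\in\mathcal Z^\star .
\end{equation}
\end{definition}

The restarted scheme has an initial point $\mathbf Z^0$ and an epoch length $K$. Epoch $t$ runs
Algorithm~\ref{alg:main} from $z^0=\mathbf Z^t$ with fresh samples and returns
$\mathbf Z^{t+1}:=Z^K$. By convexity, every $\mathbf Z^t$ lies in $\dom F$. Let $\Pi^t$ be the
projection of $\mathbf Z^t$ onto the closed convex set $\mathcal Z^\star$ in the norm
$\|\cdot\|_V$.

\begin{assumption}\label{ass:growth}
For some $\mu,\zeta>0$, condition \eqref{eq:growth} holds on a set $\mathcal R$ that contains
every $\mathbf Z^t$.
\end{assumption}

This is \cite[Assumption~5.3]{XL} without the compactness of $\mathcal R$.

\subsection{Linear convergence of the restarted method}

\begin{theorem}[{cf.\ \cite[Theorem~5.5]{XL}}]\label{thm:linear}
Let Assumptions~\ref{ass:basic}, \ref{ass:step} and~\ref{ass:growth} hold, and let
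\begin{equation}\label{eq:K}
K\ge\max\Bigl\{\frac{4+2\beta}\mu,\ \frac{100}\zeta\bigl(\alpha\zeta+5\beta+2+\kappa\bigr)\Bigr\}.
\end{equation}
Then $M:=G_\mu(\mathbf Z^0,\Pi^0)$ is finite and, for all $t\ge1$,
\[
\E\bigl[G_\mu(\mathbf Z^t,\Pi^{t-1})\bigr]\le M\,20^{-t},\qquad
\E\bigl[\dist_V(\mathbf Z^t,\mathcal Z^\star)^2\bigr]\le\frac M\zeta\,20^{-t}.
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:K} is the epoch-length condition of \cite{XL}. Their third requirement,
$K\ge400\beta/\zeta$, follows from the second.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
In the normal form, $H(z^0,z)\le F(z^0)+\|A\|\|z^0\|\|z\|$, so $M$ is finite.

Let $\E_t$ denote expectation given the epochs before epoch $t$. Apply
Lemma~\ref{lem:affine} to epoch $t$ with $z^\star=\Pi^t$, so that
$D=\dist_V(\mathbf Z^t,\mathcal Z^\star)$. Let $\dot z$ stand for either $\Pi^t$ or
$\Pi^{t+1}$. Subtracting $\frac{\mu K}2\|z-\dot z\|_V^2$ from \eqref{eq:affine} and maximizing
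over $z$ gives, on every sample path,
\[
K\,G_\mu(\mathbf Z^{t+1},\dot z)\le\varepsilon+\langle R,\dot z-\Pi^t\rangle_V
+\frac{\|R\|_V^2}{2\mu K}.
\]
The projection is nonexpansive and fixes $\Pi^t$, so
$\|\dot z-\Pi^t\|_V\le\|\mathbf Z^{t+1}-\Pi^t\|_V$. Lemma~\ref{lem:energy}, applied to each inner
iterate, and Jensen's inequality then give $\E_t\|\dot z-\Pi^t\|_V^2\le2D^2$. By the
Cauchy--Schwarz inequality,
\[
K\,\E_tG_\mu(\mathbf Z^{t+1},\dot z)\le\alpha H(\mathbf Z^t,\Pi^t)
+\Bigl(\frac12+\sqrt2L+\frac{L^2}{2\mu K}\Bigr)D^2 .
\]
Since $\kappa\ge1$ and $\mu K\ge4+2\beta$,
\[
\sqrt2L\le\frac92(1+\beta)+3\kappa,\qquad
\frac{L^2}{2\mu K}\le\frac{18(1+\beta)^2+8\kappa}{8+4\beta}\le\frac92(1+\beta)+\kappa ,
\]
so the coefficient of $D^2$ is at most $5(5\beta+2+\kappa)$. Both $H(\mathbf Z^t,\Pi^t)$ and
$\zeta D^2$ are at most $G_\mu(\mathbf Z^t,\Pi^t)$: the former by taking $z=\Pi^t$ in the
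definition of $G_\mu$, the latter by \eqref{eq:growth}. With \eqref{eq:K}, we conclude that
\begin{equation}\label{eq:contraction}
\E_tG_\mu(\mathbf Z^{t+1},\dot z)
\le\frac{\alpha\zeta+5(5\beta+2+\kappa)}{\zeta K}\,G_\mu(\mathbf Z^t,\Pi^t)
\le\frac1{20}\,G_\mu(\mathbf Z^t,\Pi^t).
\end{equation}
The choice $\dot z=\Pi^{t+1}$ gives $\E G_\mu(\mathbf Z^t,\Pi^t)\le M\,20^{-t}$ by induction.
The distance bound follows from this and \eqref{eq:growth}, and the gap bound follows from this
and \eqref{eq:contraction} with $\dot z=\Pi^t$.
\end{proof}

\section{Conclusion}

Both convergence theorems of Xiao and Liu follow from the pathwise affine bound
\eqref{eq:affine}, whose two coefficients are controlled by the energy estimate at one saddle
point. Maximizing that bound over a bounded set gives the ergodic rate, and maximizing it
against a quadratic penalty gives a contraction in each epoch. No auxiliary sequences,
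correction terms depending on the test point, or second-order recursion are needed.

\end{document}
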